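\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{sp}

\title{Delayed $f(Q)$ Update without Time-Scale Separation:\\
Sharp Convergence Conditions for Average Reward Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give sharp step-size conditions for RVI Q-learning with the Delayed $f(Q)$ Update, the tabular model of the critic in RVI-SAC. The convergence theorem of Hisaki and Ono requires an ergodic MDP, a clipped offset, and a ratio $\alpha_k/\beta_k\to0$ between the step sizes of the Q function and of the offset. We remove all three requirements. In every weakly communicating MDP, with or without clipping, the asynchronous algorithm converges almost surely if $\limsup u\alpha_k/\beta_k<M_*\approx3.045$, where $u$ is the slope of $f$ along constants. This constant is optimal. For logarithmico-exponential schedules and a quantitative balance condition on the updates, convergence on all instances holds if and only if $(\alpha_k/\beta_k)^{1/2}\exp(-\sum_{j<k}\beta_j)\to0$. In particular, the offset may be learned on a slower time scale than the Q function.
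\end{abstract}

\section{Introduction}

Average reward Q-learning must estimate two objects at once: a Q function and the optimal reward rate. RVI Q-learning \cite{ABB} reads the rate off the current Q function through a scalar function $f(Q)$. When $f(Q)$ can only be sampled, its noise enters every target. For this reason Hisaki and Ono \cite{HO} replaced it by a moving average $\xi_k$. They call this the Delayed $f(Q)$ Update, and their experiments show that it matters for the performance of RVI-SAC.

Their Theorem 3.1 asserts almost sure convergence in ergodic MDPs, provided that $\xi_k$ is clipped and moves infinitely faster than $Q_k$. In that regime the delay vanishes asymptotically. The theory of the undelayed algorithm now covers weakly communicating MDPs \cite{WYS,YWSa,YWSb}, but it does not say how much delay can be tolerated.

Our goal is to answer that question. We show that the stochastic, asynchronous algorithm splits asymptotically into a convergent Bellman iteration and a damped oscillator in the plane. The oscillator then determines the admissible step sizes.

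The contributions are the following.
\begin{itemize}
\item We prove convergence in weakly communicating MDPs, with or without clipping, for arbitrary adaptive schedules whose step-size ratio stays asymptotically below an explicit constant (Theorem~\ref{thm:bounded}). The constant cannot be improved (Theorem~\ref{thm:sharp}).
\item We describe the iterates when the offset is the slow variable (Theorem~\ref{thm:slow}). For logarithmico-exponential schedules, this gives a necessary and sufficient condition covering all orderings of the two time scales (Theorem~\ref{thm:iff}).
\item We prove boundedness by a new argument. This is needed even in the original setting, because the boundedness proof in \cite{HO} has a gap (Section~\ref{sec:design}).
\end{itemize}

\section{Preliminaries}

This section fixes the model and the algorithm. Further notation is collected in Appendix~\ref{app:notation}.

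\subsection{Markov Decision Process}

Let $(\mathcal S,\mathcal A,r,p)$ be a finite MDP and put $\I=\mathcal S\times\mathcal A$. We write $e$ for the all-ones vector and $\|\cdot\|$ for the sup-norm on $\R^\I$.

\begin{assumption}\label{as:mdp}
The MDP is weakly communicating. That is, there is a set of states, closed under all actions, within which each state can be reached from each other under some policy, and all remaining states are transient under every stationary policy.
\end{assumption}

\subsection{Average Reward Reinforcement Learning}

Under Assumption~\ref{as:mdp}, the optimal average reward $\rho^*$ is independent of the initial state. Define
\[
T(Q)(s,a)=r(s,a)+\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a'),\qquad h(Q)=T(Q)-\rho^*e-Q .
\]
The map $T$ is nonexpansive, and $h(Q+ce)=h(Q)$. The solution set $\Q=\{q:h(q)=0\}$ of the optimal Bellman equation is nonempty \cite{Put}. In an ergodic MDP it is a line parallel to $e$, but in general it is larger.

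\subsection{RVI Q-learning with Delayed $f(Q)$ Update}

\begin{assumption}\label{as:f}
The function $f:\R^\I\to\R$ is Lipschitz, and there is $u>0$ with $f(Q+ce)=f(Q)+cu$ for all $Q$ and $c$.
\end{assumption}

Unlike \cite{HO}, we do not assume that $f$ is homogeneous. The algorithm is
\begin{equation}\label{eq:alg}
\begin{aligned}
Q_{k+1}(i)&=Q_k(i)+\alpha_k^i\Big(r(i)-g(\xi_k)+\max_{a'}Q_k(S^i_{k+1},a')-Q_k(i)\Big),\quad i\in\I,\\
\xi_{k+1}&=\xi_k+\beta_k\big(f(Q_k;X_k)-\xi_k\big).
\end{aligned}
\end{equation}
Here $\alpha_k^i\ge0$ vanishes when $i$ is not updated, and $f(Q_k;X_k)$ is a sample of $f(Q_k)$. The function $g$ is either the identity or the projection onto $[-\|r\|-\eta,\|r\|+\eta]$ for some $\eta>0$. We call these the \emph{unclipped} and \emph{clipped} algorithms. Statements apply to both unless we say otherwise.

Let $\Q_f=\{q\in\Q:f(q)=\rho^*\}$. We say that the algorithm \emph{converges} if
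\[
\dist(Q_k,\Q_f)\to0\quad\text{and}\quad\xi_k\to\rho^* .
\]
In an ergodic MDP, $\Q_f$ is the single point $q^*$ of \cite{HO}.

\section{Main Results}

Section~\ref{sec:steps} states the conditions on sampling. Sections~\ref{sec:bounded} and \ref{sec:slow} treat bounded and diverging step-size ratios, and Section~\ref{sec:iff} combines them into one criterion. Assumptions~\ref{as:mdp}, \ref{as:f}, \ref{as:noise} and \ref{as:bal} are in force throughout.

\subsection{Sampling and step sizes}\label{sec:steps}

\begin{assumption}\label{as:noise}
There is a filtration $(\F_k)$ such that $Q_k,\xi_k,\alpha_k^i,\beta_k$ are $\F_k$-measurable and the samples of step $k$ are $\F_{k+1}$-measurable. Given $\F_k$, the state $S^i_{k+1}$ has law $p(\cdot|i)$ whenever $\alpha_k^i>0$. The error $N_{k+1}=f(Q_k;X_k)-f(Q_k)$ has conditional mean zero and conditional variance at most $\sigma_k^2(1+\|Q_k\|^2)$, with $\sigma_k$ adapted. Almost surely, $0<\beta_k<1$, $\limsup\beta_k<1$ and $\sum_k\beta_k=\infty$.
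\end{assumption}

We compare the individual steps $\alpha_k^i$ with an adapted reference sequence $\alpha_k>0$. Put
\[
t_k=\sum_{j<k}\alpha_j,\qquad
\Delta_k(i)=\sum_{j<k}(\alpha_j^i-\alpha_j),\qquad
\gamma_k=\alpha_k^2+\sum_i(\alpha_k^i)^2+\beta_k^2\sigma_k^2 .
\]

\begin{assumption}[Balance]\label{as:bal}
Almost surely, $t_k\to\infty$, $\sum_k\gamma_k<\infty$, and for every $H>0$,
\begin{equation}\label{eq:bal}
\max\{\|\Delta_k-\Delta_n\|:0\le t_k-t_n\le H\}\to0\qquad(n\to\infty).
\end{equation}
\end{assumption}

We speak of \emph{strong balance} if, for some constant $\delta>0$, almost surely $\sum_ke^{2\delta t_k}\gamma_k<\infty$ and the maximum in \eqref{eq:bal} is $O(e^{-\delta t_n})$. The \emph{lag} is the ratio
\[
\ell_k=\alpha_k/\beta_k .
\]

Synchronous updates have $\Delta_k=0$. The next lemma covers the usual asynchronous schemes.

\begin{lemma}\label{lem:verify}
Suppose that one pair $i_k$ is updated at time $k$, with step $b(\nu(k,i_k))$, where $\nu(k,i)$ counts the updates of $i$ up to time $k$.
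\begin{enumerate}
\item[(a)] The step-size and visitation assumptions of \cite{HO}, with $b$ eventually nonincreasing as in \cite{Bor}, imply balance with $\alpha_k=b(\nu(k,i_k))/|\I|$, and $\ell_k\to0$.
\item[(b)] Let $b(n)=c/n$ with any $c>0$. Suppose that for some $\epsilon>0$, almost surely, $\nu(k,i)/k=p_i+O(k^{-\epsilon})$ with $p_i>0$, and $\beta_k\sigma_k=O(k^{-1/2-\epsilon})$. Then strong balance holds with $\alpha_k=c/(k+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:verify}.\end{proof}

By the law of the iterated logarithm, the frequency condition in (b) holds whenever $(i_k)$ is an irreducible Markov chain on $\I$.

\subsection{Bounded lag}\label{sec:bounded}

For $M>1/4$, define
\[
R(M)=\sqrt M\,\exp\left(-\frac{\pi-\arctan\sqrt{4M-1}}{\sqrt{4M-1}}\right).
\]
This function increases strictly from $0$ to $\infty$. Let $M_*\approx3.045$ be the solution of $R(M_*)=1$.

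\begin{theorem}[Convergence]\label{thm:bounded}
The algorithm converges on almost every sample path on which at least one of the following holds:
\begin{enumerate}
\item[(A)] $\limsup_k u\ell_k<M_*$;
\item[(B)] $\ell_k$ has a finite limit.
\end{enumerate}
Under strong balance, $Q_k$ moreover tends to a single, possibly random, point of $\Q_f$ on these paths.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bounded}.\end{proof}

By Lemma~\ref{lem:verify}(a), the setting of \cite{HO} is the ergodic, clipped case with $\ell_k\to0$. Condition (A) allows $\beta_k$ to oscillate and to depend on the past. At this level of generality it is exact.

\begin{theorem}[Optimality of $M_*$]\label{thm:sharp}
Consider the MDP with one state, one action and zero reward, and let $f(Q)=uQ$ be evaluated exactly. Let the Q step sizes $\alpha_k>0$ be deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. For every $(Q_0,\xi_0)\ne(0,0)$ there is a deterministic sequence $\beta_k\in(0,1)$ with
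\[
\sum\beta_k=\infty,\qquad\sum\beta_k^2<\infty,\qquad\limsup u\ell_k=M_*,
\]
for which the algorithm does not converge.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\subsection{Diverging lag}\label{sec:slow}

We now reverse the two time scales. Define $\Phi_0=I$ and
\[
\Phi_{k+1}=\begin{pmatrix}1&-u\alpha_k\\ \beta_k&1-\beta_k\end{pmatrix}\Phi_k,
\qquad
v_k=\begin{pmatrix}x_k\\y_k\end{pmatrix}=\begin{pmatrix}f(Q_k)-\rho^*\\ \xi_k-\rho^*\end{pmatrix}.
\]

\begin{theorem}[Slow offset]\label{thm:slow}
Assume strong balance and $\ell_k\to\infty$. Then the following hold almost surely.
\begin{enumerate}
\item[(a)] The recentered table $Q_k-(x_k/u)e$ tends to a point of $\Q_f$.
\item[(b)] If $\ell_k$ is eventually nondecreasing, then $\xi_k\to\rho^*$.
\item[(c)] If $\ell_k$ is eventually nondecreasing, or if the algorithm is unclipped, then there are a random $v_\infty\in\R^2$ and $\delta'>0$ such that
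\[
v_k=\Phi_kv_\infty+O(e^{-\delta't_k}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:slow}.\end{proof}

Thus, in case (c), the MDP, the noise and the asynchrony affect the leading term only through $v_\infty$.

\subsection{A necessary and sufficient condition}\label{sec:iff}

We call a deterministic sequence \emph{regular} if, for large $k$, it is a logarithmico-exponential function of $k$. Such a function is built from $k$ and real constants by finitely many arithmetic operations, exponentials and logarithms. Define
\[
\Lambda_k=\Big(\frac{\alpha_k}{\beta_k}\Big)^{1/4}\exp\Big(-\frac12\sum_{j<k}\beta_j\Big).
\]

\begin{theorem}[Exact criterion]\label{thm:iff}
Let $\alpha_k>0$ and $\beta_k\in(0,1)$ be regular, with $\sum\alpha_k=\sum\beta_k=\infty$, $\limsup\beta_k<1$, and $\sum e^{2\delta t_k}\alpha_k^2<\infty$ for some $\delta>0$. Fix $u>0$ and either version of the algorithm. The following are equivalent.
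\begin{enumerate}
\item[(i)] The algorithm converges almost surely for every MDP, function $f$, sampling scheme and initial value satisfying our assumptions with strong balance.
\item[(ii)] $\Lambda_k\to0$.
\end{enumerate}
When they hold, $Q_k$ tends almost surely to a single point of $\Q_f$. If $\ell_k\to\infty$, then in every instance as in (i), almost surely,
\[
|f(Q_k)-\rho^*|=O(\Lambda_k),\qquad|\xi_k-\rho^*|=O(\Lambda_k/\sqrt{\ell_k}).
\]
If $\Lambda_k\to\infty$, there is an instance in which $Q_k$ is unbounded although $\xi_k\to\rho^*$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:iff}.\end{proof}

\section{Examples}

\subsection{Comparative evaluation}

Take the local steps $c/\nu$ of Lemma~\ref{lem:verify}(b), with $\sigma_k$ bounded. Theorem~\ref{thm:iff} gives the following table, in which $b>0$ is a constant.

\begin{center}
\begin{tabular}{lll}
\toprule
$\beta_k$ for large $k$ & Allowed in \cite{HO} & Convergence on all instances\\
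\midrule
constant in $(0,1)$, with $\sigma_k=0$ & no & yes\\
$k^{-\theta}$, $1/2<\theta<1$ & no & yes\\
$(\log k)/k$ & yes & yes\\
$b/k$ & no & yes\\
$b/(k\log^\theta k)$, $0<\theta<1$ & no & yes\\
$b/(k\log k)$ & no & if and only if $b>1/2$\\
$b/(k\log k\log\log k)$ & no & no\\
\bottomrule
\end{tabular}
\end{center}

In the sixth row, $\Lambda_k\asymp(\log k)^{1/4-b/2}$. At $b=1/2$ the iterates are bounded but need not converge. For $b<1/2$ they can be unbounded.

\subsection{Design evaluation}\label{sec:design}

\textbf{Clipping.} By Theorem~\ref{thm:iff}, clipping is not needed for convergence and does not guarantee boundedness. The boundedness proof in \cite[Appendix C]{HO} uses an inequality $\|T(Q)\|_\gamma\le\delta\|Q\|_\gamma+D$ in a weighted sup-norm, with $\delta<1$. This inequality fails for large $c$ at $Q=ce$, because $T(ce)=r+ce$. The relation between the two step sizes must enter the argument, as it does in Lemma~\ref{lem:clip}.

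\textbf{Failure in other MDPs.} Take schedules as in Theorem~\ref{thm:iff} with $\Lambda_k\not\to0$, so that $\Phi_k\not\to0$ by Lemma~\ref{lem:wkb}. In any of our MDPs, use synchronous updates, exact $f$ and no clipping. Start runs from $(Q_0+ce,\xi_0)$ for different $(c,\xi_0)$, and drive them by the same transitions. Their tables always differ by multiples of $e$, and differences of their vectors $v_k$ evolve exactly by $\Phi_k$. On each sample path, the pairs $(c,\xi_0)$ that lead to convergence therefore lie on a line. By Fubini's theorem, the algorithm almost surely fails to converge for Lebesgue-almost every $(c,\xi_0)$.

\section{Related Works}

RVI Q-learning is due to Abounadi, Bertsekas and Borkar \cite{ABB}, and Wan, Naik and Sutton \cite{WNS} enlarged the class of functions $f$. Wan, Yu and Sutton proved convergence to the solution set in weakly communicating models \cite{WYS,YWSa,YWSb}. They also obtained convergence to one point for steps $c/n$ or $c/(n\log n)$ with $c$ sufficiently small \cite{YWSa,YWSb}. Lemma~\ref{lem:verify}(b) has no restriction on $c$. Convergence rates for average reward Q-learning appear in \cite{BC,CCSW,KCSB}. To our knowledge, the moving-average offset in \eqref{eq:alg} has been analyzed only in \cite{HO}. We retain a balance condition because the related differential TD algorithm can diverge with a global clock \cite{AZ}.

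Several of our tools are known. Removing a multiple of $e$ to obtain a nonexpansive iteration is used in \cite{ABB,BC}. Normalizing the noise by the size of the iterates follows \cite{Tsi,BM}. Lemma~\ref{lem:bellman} is a form of the geometric convergence of undiscounted value iteration \cite{SF}.

The linear planar recursion is the heavy ball method for a scalar quadratic. Gadat, Panloup and Saadane \cite{GPS} gave sufficient conditions for its stochastic version, and their conditions already contain the value $1/2$ of our table. The mixed term in Appendix~\ref{app:slow} is also used there. The quantity $\Lambda_k$ is the Liouville--Green (WKB) amplitude of the oscillator. The constant $M_*$ comes from the worst-trajectory method for planar switched systems \cite{BBM}. We recall that a constant of this size occurs in classical stability criteria of Starzhinskii and Levin for $\ddot x+p(t)\dot x+q(t)x=0$, and we claim no novelty for the number itself. Our contribution is the proof that these planar thresholds govern the nonlinear, asynchronous algorithm \eqref{eq:alg}, including its clipped version.

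\section{Conclusion}

We showed that the Delayed $f(Q)$ Update needs neither ergodicity, nor clipping, nor separated time scales. We found the exact tolerable lag for arbitrary schedules and the exact convergence criterion for regular ones. The results are tabular and asymptotic, and those for diverging lag require strong balance. Function approximation, and a constant $\beta_k$ combined with nonvanishing noise in $f$, are left for future work.

\appendix

\section{Mathematical Notations}\label{app:notation}

\begin{itemize}
\item $\spn(Q)=\max Q-\min Q$, and $|(x,y)|=|x|+|y|$.
\item $\varphi(y)=g(\rho^*+y)-\rho^*$ and $G(y)=\int_0^y\varphi$. Since $|\rho^*|\le\|r\|$, the function $\varphi$ is the identity or the projection onto an interval with $0$ in its interior. Hence $0\le G(y)\le y^2/2$, and $G(y)\to\infty$ as $|y|\to\infty$.
\item $d_k=\dist(Q_k,\Q)$, $\bar d_k=\max\{1,d_0,\dots,d_k\}$, and $m_k=\max\{1,\max_{j\le k}(d_j+|v_j|)\}$.
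\item A pair $(n,k)$ is an \emph{$H$-window} if $0\le t_k-t_n\le H$. Window estimates are asserted for all sufficiently large $n$.
\item $C$ denotes a finite constant and $\eps_n$ a sequence tending to zero. Both may depend on the sample path and on $H$, and may change between lines. Under strong balance, the notation also means that $\eps_n=O(e^{-\delta't_n})$ for some $\delta'>0$.
\end{itemize}
If $q\in\Q$, then $q-u^{-1}(f(q)-\rho^*)e\in\Q_f$. Hence the algorithm converges exactly when $d_k\to0$ and $v_k\to0$.

\section{Reduction to a Planar Recursion}

\subsection{The Bellman iteration}

\begin{lemma}\label{lem:bellman}
The span is bounded on $\Q$. Moreover, there is $L>0$ with the following property. If $z_{j+1}=z_j+\alpha_jh(z_j)$ and $\alpha_j\le1/2$ for $n\le j<k$, then $\|z_k-z_n\|\le2\dist(z_n,\Q)$. If also $t_k-t_n\ge L$, then $\dist(z_k,\Q)\le\frac12\dist(z_n,\Q)$.
\end{lemma}

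\begin{proof}
We first show that
\begin{equation}\label{eq:span}
\spn(Q)\le C(1+\|h(Q)\|)\quad\text{for all }Q.
\end{equation}
Otherwise, a sequence of normalized tables $(Q-(\min Q)e)/\spn(Q)$ has a limit $q$ with $\spn(q)=1$ and
\[
q(s,a)=\sum_{s'}p(s'|s,a)V(s'),\qquad V(s)=\max_aq(s,a).
\]
The set of minimizers of $V$ on the closed communicating class is closed under all actions, so $V$ is constant on that class. Under a policy greedy for $q$, the process $V(S_t)$ is a bounded martingale, and $S_t$ enters the class almost surely. Thus $V$ and $q$ are constant, a contradiction. This proves \eqref{eq:span} and the first assertion.

The space $\R^\I$ is a finite union of closed polyhedra on each of which $h$ is affine. On one that meets $\Q$, Hoffman's error bound \cite{Hof} gives $\dist(Q,\Q)\le C\|h(Q)\|$. On one that does not, $\|h\|$ has a positive minimum, since a bounded linear program attains its value. There the same bound follows from \eqref{eq:span}, because $\dist(Q,\Q)\le\spn(Q)+C$. Therefore $\dist(Q,\Q)\le K\|h(Q)\|$ everywhere, for some $K$.

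The nonexpansive map $T-\rho^*e$ preserves the ball of radius $\dist(z_n,\Q)$ about a nearest point of $\Q$. The $z_j$ stay in this ball, which gives the first estimate. By \cite{CSV}, averaged iterates of a nonexpansive self-map of a convex set of diameter $D$ have residual at most $D/(\pi\sum_j\alpha_j(1-\alpha_j))^{1/2}$. Hence
\[
\dist(z_k,\Q)\le\frac{2K\dist(z_n,\Q)}{\sqrt{\pi(t_k-t_n)/2}},
\]
and any $L\ge32K^2/\pi$ works.
\end{proof}

\subsection{Window estimates}

Put $Z_k=Q_k+\big(\sum_{j<k}\alpha_j\varphi(y_j)\big)e$, so that $\dist(Z_k,\Q)=d_k$. Let $w_{k+1}(i)$ be $\max_{a'}Q_k(S^i_{k+1},a')$ minus its conditional mean, and zero if $i$ is not updated. Then \eqref{eq:alg} gives
\begin{align}
Z_{k+1}&=Z_k+\alpha_kh(Z_k)+D_k,\notag\\
x_{k+1}&=x_k-u\alpha_k\varphi(y_k)+f(Z_{k+1})-f(Z_k),\label{eq:x}\\
y_{k+1}&=y_k+\beta_k(x_k-y_k+N_{k+1}),\label{eq:y}
\end{align}
where
\[
D_k(i)=(\alpha_k^i-\alpha_k)\big(h(Q_k)(i)-\varphi(y_k)\big)+\alpha_k^iw_{k+1}(i).
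\]
Let $E_{n,k}=\max_{n\le j\le k}\|\sum_{l=n}^{j-1}D_l\|$.

\begin{lemma}\label{lem:window}
Almost surely, for each $H$, we have $E_{n,k}\le\eps_nm_k$ on $H$-windows. For the clipped algorithm we also have $E_{n,k}\le\eps_n\bar d_k+C$, and the term $C$ can be dropped when $\varphi(y_j)$ is constant for $n\le j<k$. In all cases,
\begin{align}
\|Z_k-Z_n\|&\le2d_n+CE_{n,k},\label{eq:Z1}\\
d_k&\le\tfrac12d_n+CE_{n,k}\qquad\text{if }t_k-t_n\ge L.\label{eq:Z2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Noise.} Lemma~\ref{lem:bellman} and Assumption~\ref{as:f} give $\|w_{j+1}\|\le\spn(Q_j)\le C\bar d_j$ and $\|Q_j\|\le Cm_j$, with deterministic constants. Hence the local martingale series
\[
\sum_j\alpha_j^iw_{j+1}(i)/\bar d_j,\qquad\sum_j\beta_jN_{j+1}/m_j
\]
have summable conditional variances and converge almost surely. Under strong balance they still converge after the $j$th terms are multiplied by $e^{\delta t_j}$. Their tails are then $O(e^{-\delta t_n})$, by summation by parts.

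For nonnegative nondecreasing weights $c_j$ and a convergent series $\sum a_j$, summation by parts also gives $|\sum_{j=n}^{k-1}c_ja_j|\le2c_{k-1}\sup_{j\ge n}|\sum_{l\ge j}a_l|$. Use the weights $\bar d_j$ and $m_j\prod_{j<l<k}(1-\beta_l)$. We obtain
\begin{equation}\label{eq:noise}
\Big|\sum_{j=n}^{k-1}\alpha_j^iw_{j+1}(i)\Big|\le\eps_n\bar d_k,\qquad
\Big|\sum_{j=n}^{k-1}\beta_jN_{j+1}\prod_{j<l<k}(1-\beta_l)\Big|\le\eps_nm_k .
\end{equation}

\emph{Asynchrony.} On the window, define
\[
\tilde Q_j(i)=Q_j(i)-\sum_{l=n}^{j-1}\alpha_l^iw_{l+1}(i),\qquad
\tilde x_j=f(\tilde Q_j)-\rho^*,\qquad
\tilde y_{j+1}=\tilde y_j+\beta_j(\tilde x_j-\tilde y_j),
\]
with $\tilde y_n=y_n$. By \eqref{eq:noise}, $\|Q_j-\tilde Q_j\|\le\eps_n\bar d_k$ and $|y_j-\tilde y_j|\le\eps_nm_k$.

Balance gives $\sum_{j=n}^{k-1}\alpha_j^i\le C$. Since $\|h(Q_j)\|\le2d_j$, the total variation of $\tilde Q$ on the window is at most $Cm_k$. It is at most $C\bar d_k$ in the clipped case. Next, sum the inequalities
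\[
|\tilde x_{j+1}-\tilde y_{j+1}|\le(1-\beta_j)|\tilde x_j-\tilde y_j|+|\tilde x_{j+1}-\tilde x_j| .
\]
This shows that the variation $\sum_j\beta_j|\tilde x_j-\tilde y_j|$ of $\tilde y$ is at most $Cm_k$, however large $\beta_j/\alpha_j$ may be.

In any partial sum of $(\alpha_j^i-\alpha_j)(h(Q_j)(i)-\varphi(y_j))$, replacing $(Q_j,y_j)$ by $(\tilde Q_j,\tilde y_j)$ costs at most $\eps_nm_k$. The second factor then has size and variation at most $Cm_k$. Summation by parts and \eqref{eq:bal} bound the sum by $\eps_nm_k$. Together with \eqref{eq:noise}, this gives $E_{n,k}\le\eps_nm_k$.

In the clipped case, the same argument bounds the part containing $h$ by $\eps_n\bar d_k$. The part containing $\varphi$ is at most $C$, and at most $\eps_n$ if $\varphi(y_j)$ is constant.

\emph{Comparison.} Let $z_j$ be the iteration of Lemma~\ref{lem:bellman} with $z_n=Z_n$. The sequence $Z_j-\sum_{l=n}^{j-1}D_l$ follows that iteration up to an error of at most $2\alpha_jE_{n,k}$ per step. Each step is nonexpansive, so $\|Z_k-z_k\|\le(1+2H)E_{n,k}$. Lemma~\ref{lem:bellman} now gives \eqref{eq:Z1} and \eqref{eq:Z2}.
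\end{proof}

\subsection{The reduction}

Let $\Psi_{k,n}$ be the composition, for $j=n,\dots,k-1$, of the planar maps
\[
(x,y)\mapsto\big(x-u\alpha_j\varphi(y),\;y+\beta_j(x-y)\big).
\]
For large $k$, let $k^-$ be the largest $n$ with $t_k-t_n\ge L$. Then $(k^-,k)$ is an $(L+1)$-window, and $k^-\to\infty$.

\begin{lemma}\label{lem:red}
Almost surely, for each $H$, we have on $H$-windows
\[
d_k+\|Z_k-Z_n\|+|v_k-\Psi_{k,n}(v_n)|\le\eps_nm_k .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Z2}, $d_k/m_k\le\frac12d_{k^-}/m_{k^-}+\eps_{k^-}$. Since $d_k/m_k\le1$, this ratio tends to zero. Under strong balance, induction gives $d_k/m_k=O(e^{-\delta't_k})$ for a sufficiently small $\delta'$ with $e^{\delta'(L+1)}<2$. The first two terms are now bounded by \eqref{eq:Z1} and $d_k\le d_n+\|Z_k-Z_n\|$.

Write $(\bar x_j,\bar y_j)=\Psi_{j,n}(v_n)$. Equations \eqref{eq:x}, \eqref{eq:y} and \eqref{eq:noise} give
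\[
|x_j-\bar x_j|\le u\sum_{l=n}^{j-1}\alpha_l|y_l-\bar y_l|+\eps_nm_k,\qquad
|y_j-\bar y_j|\le\max_{n\le l\le j}|x_l-\bar x_l|+\eps_nm_k .
\]
The discrete Gronwall inequality bounds the third term.
\end{proof}

\section{Convergence Proof for Bounded Lag}\label{app:bounded}

\subsection{The planar system}

For $M>1/4$, put
\[
A=\begin{pmatrix}0&-1\\1/M&-1/M\end{pmatrix},\qquad\Pi(x,y)=(x,x),\qquad\mu=\sqrt{4M-1}.
\]
The solution $(x(t),y(t))=e^{tA}(1,1)$ satisfies $\dot x=-y$, $x=y+M\dot y$, and
\[
y(t)=e^{-t/(2M)}\Big(\cos\frac{\mu t}{2M}+\frac1\mu\sin\frac{\mu t}{2M}\Big).
\]
The first positive zero of $y$ is $t_*=2M(\pi-\arctan\mu)/\mu$, and substitution gives
\begin{equation}\label{eq:over}
e^{t_*A}(1,1)=(-R(M),0).
\end{equation}
Thus $x(t)$ decreases from $1$ to $-R(M)$, and its later extrema have smaller modulus.

\begin{lemma}\label{lem:planar}
Assume (A) or (B). For all $B,\epsilon>0$ there is $H>1$ such that $|\Psi_{k,n}(v)|\le\epsilon$ whenever $|v|\le B$, $n$ is large, and $H-1\le t_k-t_n\le H$.
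\end{lemma}

\begin{proof}
Under (A), choose $M\in(1/4,M_*)$ with $u\ell_k\le M$ for large $k$. The solution above satisfies $|x(t)|<1$ for $t>0$, has $\dot x(0)=-1$, and decays exponentially. Hence $e^{ct}|x(t)|\le1$ for all $t\ge0$, for some $c\in(0,1/(2M))$. Define
\[
\mathcal N(v)=\sup_{t\ge0}e^{ct}\big|(e^{tA}v)_1\big| .
\]
This is a norm, since a solution whose first coordinate vanishes identically is zero. We have $\mathcal N(\Pi v)=|x|\le\mathcal N(v)$ for $v=(x,y)$, and $\mathcal N(e^{\tau A}v)\le e^{-c\tau}\mathcal N(v)$. For small $\tau\ge0$, the latter gives $\mathcal N((I+\tau A)v)\le(1-c\tau/2)\mathcal N(v)$.

Write $\varphi(y)=\theta y$ with $\theta\in(0,1]$, taking $\theta=1$ at $y=0$. Put $\tau=u\alpha_k\theta$ and $b=\beta_k-\tau/M\in[0,\beta_k]$. One planar step is
\[
v'=(1-b)\Big(I+\frac{\tau}{1-b}A\Big)v+b\,\Pi v .
\]
Since $\limsup\beta_k<1$ and $\alpha_k\to0$, it follows for large $k$ that
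\[
\mathcal N(v')\le(1-cu\theta\alpha_k/2)\,\mathcal N(v).
\]
Trajectories from $|v|\le B$ therefore stay in a fixed bounded set, on which $\theta$ is bounded below. They decay at a uniform exponential rate in $t_k-t_n$.

Under (B), we may suppose that $\ell_k\to\ell>0$. As $n\to\infty$, the maps $\Psi_{k,n}$ approximate the flow of
\[
\dot x=-u\varphi(y),\qquad\ell\dot y=x-y,
\]
uniformly on $H$-windows and bounded sets, by the usual estimate for Euler's method. The proper function $x^2/2+u\ell G(y)$ has derivative $-uy\varphi(y)$, and $y\equiv0$ forces $x\equiv0$. By LaSalle's principle the origin is globally asymptotically stable. It therefore attracts bounded sets uniformly.
\end{proof}

\subsection{Boundedness of the iteration}

\begin{lemma}\label{lem:clip}
Under (A) or (B), $\sup_km_k<\infty$.
\end{lemma}

\begin{proof}
\emph{Unclipped case.} Here $\Psi_{k,n}$ is linear. Lemma~\ref{lem:red} and Lemma~\ref{lem:planar} with $B=1$, $\epsilon=1/2$ give $d_k+|v_k|\le(\frac12+o(1))m_k$. Thus $m_k$ eventually stops increasing.

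\emph{Clipped case.} Enlarge $L$ so that $\exp(-L/\sup_k\ell_k)\le1/2$. Lemma~\ref{lem:window} gives $d_k\le(\frac12+o(1))\bar d_k+C$, so $\bar d_k$ is bounded. Since $\varphi$ is bounded too, \eqref{eq:x} and \eqref{eq:Z1} give $|x_k-x_n|\le C$ on $H$-windows.

Suppose that $m_k\to\infty$. Unrolling \eqref{eq:y} from $k^-$ and using \eqref{eq:noise}, we get
\[
|y_k-x_k|\le\tfrac12|y_{k^-}-x_{k^-}|+C+o(m_k).
\]
Dividing by $m_k$ and taking upper limits shows that $|y_k-x_k|=o(m_k)$. Hence $m_k\le3\max_{j\le k}|x_j|$ for large $k$.

Let $k\to\infty$ through times at which $|x_k|=\max_{j\le k}|x_j|$. Pass to a subsequence on which $x_k$ has one sign. We take $x_k>0$, the other case being symmetric. For each fixed $H$, uniformly over $H$-windows $(j,k)$,
\[
y_j\ge x_k-C-o(m_k)\to\infty .
\]
So $\varphi(y_j)$ equals its maximal value $\varphi_+>0$ throughout these windows.

For any fixed $J$, apply \eqref{eq:Z2} on $J$ consecutive windows ending at $k^-$. The errors $E$ tend to zero on them because $\varphi(y_j)$ is constant. Thus $d_{k^-}\le2^{-J}\sup_j\bar d_j+o(1)$, and so $d_{k^-}\to0$ along our times. By \eqref{eq:Z1}, $\|Z_k-Z_{k^-}\|\to0$. Now \eqref{eq:x} gives
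\[
x_{k^-}\ge x_k+u\varphi_+L-o(1)>x_k,
\]
which contradicts the choice of $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

Lemmas~\ref{lem:red} and \ref{lem:clip} give $d_k\to0$. Combining them with Lemma~\ref{lem:planar} for $B=\sup_km_k$ gives $\limsup|v_k|\le\epsilon$ for every $\epsilon>0$. So the algorithm converges.

Under strong balance, $\|Z_k-Z_n\|=O(e^{-\delta't_n})$ on $2$-windows. Summing over consecutive windows of length at least $1$ shows that $Z_k$ converges. Finally,
\begin{equation}\label{eq:recenter}
Q_k-\frac{x_k}{u}e=Z_k-\frac{f(Z_k)-\rho^*}{u}e,
\end{equation}
so $Q_k$ converges. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In this instance $v_k=\Psi_{k,0}(v_0)$. If a planar step maps $(x,y)$ to zero, then $(1-\beta_k)y+u\alpha_k\beta_k\varphi(y)=0$, so $y=x=0$. Hence $v_k\ne0$ for every schedule.

Fix $r_0>0$ with $\varphi(y)=y$ for $|y|\le r_0$. Put $b_k=\alpha_k(\sum_{j\ge k}\alpha_j^2)^{-1/4}$, so that $b_k/\alpha_k\to\infty$ and $\sum b_k^2<\infty$. Use $\beta_k=1/2$ until both $b_k$ and $u\alpha_k/M_*$ are permanently below $1/2$.

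\emph{Claim.} Let $M>M_*$. From any later time and any nonzero state, some finite nonempty string of choices $\beta_k\in\{u\alpha_k/M,\,b_k\}$ leads to $|v|\ge r_0$.

Suppose not. Then, after one step, the recursion is linear for all such choices. With $\beta_k=u\alpha_k/M$, it is Euler's method for $\dot v=Av$ with vanishing steps $u\alpha_k$. Since $A$ has nonreal eigenvalues, this choice brings the state into the cone $\{|y|\le|x|\}$ at arbitrarily late times $n$.

From such a time, put $\epsilon_n=\sup_{k\ge n}\alpha_k/b_k$ and perform the following cycle.
\begin{enumerate}
\item Use $\beta_k=b_k$ until these steps sum to at least $\epsilon_n^{-1/2}$.
\item Use $\beta_k=u\alpha_k/M$ until the $u\alpha_k$ of this phase sum to at least $t_*$.
\end{enumerate}
In the first phase, the $\alpha_k$ sum to at most $\epsilon_n^{1/2}+\epsilon_n\to0$. So $x$ changes by $o(|v|)$, while the weight of the initial $y$ tends to zero. The matrix of this phase therefore tends to $\Pi$, and the matrix of the cycle tends to $e^{t_*A}\Pi$.

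By \eqref{eq:over}, this limit maps $(x,y)$ to $(-R(M)x,0)$. For large $n$, the cycle thus preserves the cone and multiplies $|x|$ by at least $(1+R(M))/2>1$. Repeating it contradicts $|v|<r_0$ and proves the claim.

Concatenate the strings given by the claim for $M=M_*+1/j$, $j=1,2,\dots$. Then $\limsup|v_k|\ge r_0$, $\sum\beta_k=\infty$, $\sum\beta_k^2<\infty$, and $\limsup u\ell_k\le M_*$. Equality holds in the last relation by Theorem~\ref{thm:bounded}. \qed

\section{Convergence Proof for Diverging Lag}

\subsection{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

\textbf{Subexponential growth.} Fix $\theta>0$. Once $\beta_k\le u\theta^2\alpha_k$, a planar step multiplies the norm $\theta|x|+|y|$ by at most $1+u\theta\alpha_k$. Define $m_k^\theta$ like $m_k$, using this norm. On $2$-windows, Lemma~\ref{lem:red} gives
\[
m_k^\theta\le e^{2u\theta}m_n^\theta+\eps_nm_k^\theta .
\]
Choose large $k_0<k_1<\cdots$ with $1\le t_{k_{p+1}}-t_{k_p}\le2$. Chaining these windows gives $\limsup(\log m_k)/t_k\le2u\theta$. Since $\theta$ is arbitrary, $m_k=e^{o(t_k)}$. The one-step bound also gives $\|\Phi_k\|\le e^{o(t_k)}$.

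\textbf{Part (a).} The right-hand side in Lemma~\ref{lem:red} is now exponentially small in $t_n$. Hence $Z_k$ tends to a point of $\Q$, and \eqref{eq:recenter} proves (a).

For the other parts, put $\bar v_k=\Psi_{k,k_p}(v_{k_p})$ for $k_p\le k<k_{p+1}$. There is one restart per window, so for some $\delta_1>0$,
\begin{equation}\label{eq:pert}
|v_k-\bar v_k|=O(e^{-\delta_1t_k}),\qquad
\bar v_{k+1}=\Psi_{k+1,k}(\bar v_k)+\zeta_k,\qquad
\sum_ke^{\delta_1t_k}|\zeta_k|<\infty .
\end{equation}

\textbf{Part (b).} In this part, $(x_k,y_k)$ denotes $\bar v_k$. Put $\lambda_k=1/\ell_k$, which is eventually nonincreasing and at most $1$. We write $\mathcal E_k$ for any absolutely summable sequence. By strong balance and subexponential growth, this includes every term of order $(\alpha_k^2+|\zeta_k|)(1+|\bar v_k|)^2$.

Let $W_k=\lambda_kx_k^2/2+uG(y_k)$. Since $G'=\varphi$ is $1$-Lipschitz,
\[
W_{k+1}\le W_k-u\beta_kx_k\varphi(y_k)+u\beta_k\varphi(y_k)(x_k-y_k)+\mathcal E_k
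=W_k-u\beta_ky_k\varphi(y_k)+\mathcal E_k .
\]
Thus $W_k$ converges and $\sum\beta_ky_k\varphi(y_k)<\infty$. In particular, $y_k$ and $\lambda_kx_k^2$ are bounded, and $\sum\beta_ky_k^2<\infty$.

Next consider the bounded sequence $\Gamma_k=\lambda_kx_ky_k$. Since $|x_{k+1}|\le|x_k|+C\le C\lambda_k^{-1/2}$,
\[
(\lambda_k-\lambda_{k+1})|x_{k+1}y_{k+1}|\le C\big(\sqrt{\lambda_k}-\sqrt{\lambda_{k+1}}\big),
\]
which is summable. Expanding $\lambda_kx_{k+1}y_{k+1}$ therefore gives
\[
\Gamma_{k+1}-\Gamma_k=\beta_k\lambda_k(x_k^2-x_ky_k)-u\beta_ky_k\varphi(y_k)+\mathcal E_k
\ge\tfrac12\beta_k\lambda_kx_k^2+\mathcal E_k .
\]
Hence $\sum\beta_k\lambda_kx_k^2<\infty$, and so $\sum\beta_kW_k<\infty$. Since $\sum\beta_k=\infty$, the limit of $W_k$ is zero. Thus $y_k\to0$, which proves (b).

\textbf{Part (c).} Under either hypothesis, $\varphi$ acts as the identity on the second coordinate of $\bar v_k$ for large $k$. Then \eqref{eq:pert} reads
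\[
\Phi_{k+1}^{-1}\bar v_{k+1}=\Phi_k^{-1}\bar v_k+\Phi_{k+1}^{-1}\zeta_k .
\]
We have $\det\Phi_k\ge\prod_{j<k}(1-\beta_j)=e^{-o(t_k)}$. The formula for the inverse of a $2\times2$ matrix gives $\|\Phi_k^{-1}\|\le e^{o(t_k)}$. So $\Phi_k^{-1}\bar v_k$ has a limit $v_\infty$, and
\[
\bar v_k-\Phi_kv_\infty=-\Phi_k\sum_{j\ge k}\Phi_{j+1}^{-1}\zeta_j=O(e^{-\delta_1t_k/2}).
\]
Together with \eqref{eq:pert}, this proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

We use Hardy's theorem that every logarithmico-exponential function is eventually monotone \cite{Har}.

\begin{lemma}\label{lem:wkb}
For schedules as in Theorem~\ref{thm:iff} with $\ell_k\to\infty$, the first and second rows of $\Phi_k$ have norms $\asymp\Lambda_k$ and $\asymp\Lambda_k/\sqrt{\ell_k}$, respectively. Moreover, $\log\ell_k=o(t_k)$.
\end{lemma}

\begin{proof}
Put
\[
\omega_k=(u\ell_k)^{-1/2},\qquad\tau_k=\sqrt{u\alpha_k\beta_k},\qquad
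\chi_k=\frac{\log(\ell_{k+1}/\ell_k)}{2\tau_k}.
\]
Then $\beta_k=\tau_k\omega_k$, $\tau_k=o(\alpha_k)$ and $\sum\tau_k^2<\infty$. The sequence $\chi_k$ is regular and eventually nonnegative. If its limit were positive or infinite, then for some $c>0$ and all large $k$,
\[
\sqrt{\ell_{k+1}}-\sqrt{\ell_k}\ge\sqrt{\ell_k}\,\chi_k\tau_k\ge c\alpha_k .
\]
This would give $\sum\beta_k=\sum\alpha_k/\ell_k\le C+C\sum_{k\ge1}\alpha_k/t_k^2<\infty$, a contradiction. Thus $\chi_k\to0$, and $\log\ell_k=o(t_k)$. By eventual monotonicity, $\kappa_k=\chi_k-\omega_k$ tends to zero and has bounded variation.

For $(x_k,y_k)=\Phi_kv$, set $X_k=\omega_k^{1/2}x_k$ and $Y_k=\omega_k^{-1/2}y_k$. In these coordinates, the matrix of step $k$ is
\[
\begin{pmatrix}e^{-\chi_k\tau_k/2}&0\\0&e^{\chi_k\tau_k/2}\end{pmatrix}
\begin{pmatrix}1&-\tau_k\\\tau_k&1-\beta_k\end{pmatrix}
=\Big(1-\frac{\beta_k}2\Big)I+\tau_k\begin{pmatrix}-\kappa_k/2&-1\\1&\kappa_k/2\end{pmatrix}+O(\tau_k^2).
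\]
The form $X^2+Y^2+\kappa_kXY$ has derivative zero along the vector field of the last matrix, and is uniformly positive definite for large $k$. Hence $P_k=X_k^2+Y_k^2+\kappa_kX_kY_k$ satisfies, uniformly in $v$,
\[
P_{k+1}=\big(1-\beta_k+O(\tau_k^2+|\kappa_{k+1}-\kappa_k|)\big)P_k .
\]
The errors are summable and every step is invertible. So $P_k\asymp|v|^2\exp(-\sum_{j<k}\beta_j)$ for large $k$.

Both singular values of $\operatorname{diag}(\omega_k^{1/2},\omega_k^{-1/2})\Phi_k$ are therefore $\asymp\exp(-\frac12\sum_{j<k}\beta_j)$. The Euclidean norm of each row lies between the singular values, which proves the lemma.
\end{proof}

We now prove the theorem. The regular sequence $\ell_k$ is eventually monotone. If its limit is finite, then (ii) holds because $\sum\beta_k=\infty$. Theorem~\ref{thm:bounded} gives (i) and convergence to a point.

Suppose that $\ell_k\to\infty$. Since $\log\ell_k$ and $\sum_{j<k}\beta_j$ are both $o(t_k)$, the error in Theorem~\ref{thm:slow}(c) is $O(\Lambda_k/\sqrt{\ell_k})$. Lemma~\ref{lem:wkb} then gives the two stated bounds. Together with Theorem~\ref{thm:slow}(a), they show that (ii) implies (i) and convergence to a point.

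For the converse, use the one-state instance of Theorem~\ref{thm:sharp}, which is strongly balanced. The second row of $\Phi_k$ tends to zero by Lemma~\ref{lem:wkb}. For sufficiently small $v_0$, clipping is therefore never active, and $v_k=\Phi_kv_0$. If $\Lambda_k\not\to0$, a small multiple of one of the two coordinate vectors gives $x_k\not\to0$. If $\Lambda_k\to\infty$, one such choice makes $x_k=uQ_k$ unbounded while $y_k\to0$. \qed

\section{Verification of the Step-Size Assumptions (Lemma~\ref{lem:verify})}\label{app:verify}

(a) Write $B(n)=\sum_{j\le n}b(j)$. We use the following assumptions from \cite[Appendix C]{HO}.
\begin{itemize}
\item Both $b(k)$ and $\beta_k$ are square summable and not summable, $b(k)/\beta_k\to0$, and $\sigma_k$ is constant.
\item For $x\in(0,1)$, $\sup_kb(\lfloor xk\rfloor)/b(k)<\infty$ and $B(\lfloor xk\rfloor)/B(k)\to1$.
\item Almost surely, $\liminf\nu(k,i)/k>0$ for each $i$.
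\item For each $x>0$, consider the interval that starts at $n$ and ends when the steps taken first sum to at least $x$. The ratio of the step sums received by any two pairs on this interval has an almost sure limit as $n\to\infty$.
\end{itemize}
Monotonicity of $b$ gives $b(\nu(k,i))\le Cb(k)$ for large $k$. Hence $\ell_k\to0$ and $\sum\gamma_k<\infty$. Also $t_k\to\infty$, since $B(\nu(k,i))\to\infty$.

Chain consecutive intervals for a fixed $x$. By the Stolz--Ces\`aro theorem, the limit in the last assumption equals $\lim B(\nu(k,i))/B(\nu(k,i'))=1$. So the step sum of each pair on the interval tends to $x/|\I|$, as does the sum of the $\alpha_k$. Almost surely this holds for all rational $x$. The sums are monotone in the endpoint, so the convergence is uniform for bounded $x$. This is \eqref{eq:bal}.

(b) We may assume $\epsilon\le1/2$. The expansion of the harmonic numbers gives $\Delta_k(i)=c\log p_i+O(k^{-\epsilon})$ and $e^{t_k}\asymp k^c$. Also $\gamma_k=O(k^{-1-2\epsilon})$. Strong balance follows for every $\delta\in(0,\epsilon/c)$. \qed

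\end{document}
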